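# A Short Proof of the Sufficiency of Bounding Hyperplanes for Discrete-Time Cellular Neural Networks with Finite Cell Input Sets

Claude

*Autonomous unpublished manuscript*

***Abstract*— Magnussen and Nossek showed that, for a finite set of cell input vectors, each convex cone in the parameter space of a Discrete-Time Cellular Neural Network (DTCNN) is determined by its bounding hyperplanes. A short direct proof of this theorem is given under the original assumptions. One finite maximum selects a hyperplane, and one explicit vector shows that it is bounding. No theorem of the alternative, induction, or general position argument is needed. For binary inputs, it follows that the minimum absolute cell state is attained at a bounding hyperplane. As a supplement, the worst-case accuracy bound for binary inputs is derived from a single determinant and slightly sharpened.**

## I. INTRODUCTION

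The Discrete-Time Cellular Neural Network (DTCNN) [1] is a clocked relative of the Cellular Neural Network [2]. Its cells are Linear Threshold Elements which share one parameter vector. Every input that a cell can receive defines a hyperplane in the parameter space, and these hyperplanes cut the space into convex cones on which the behavior of the cell is constant.

Magnussen and Nossek [3] studied this geometry for finite cell input sets. Their central structural result [3, Theorem 2] states that the inequalities of the *bounding* hyperplanes of a cone imply all its other inequalities. We take this as their main theorem, and our purpose is to simplify its proof. By definition, a single nonbounding inequality can be dropped. The difficulty is to show that all of them can be dropped at once.

The result is a form of a classical fact about polyhedra [4, Theorem 8.1]. In learning theory, it says that a threshold function is specified by its essential points [5]. Three kinds of proof are closest to the present work.

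- The proof in [3] uses Motzkin's Theorem of the Alternative to write each nonbounding vector as a positive combination of the others. The nonbounding vectors are then eliminated recursively.
- A second proof passes to a minimal subsystem and shows that its members define facets. It then finds a point of each facet that avoids all other hyperplanes, including the discarded ones. Anthony gives a recent account [6, Lemmas 2.2, 2.3, 3.1, and 3.2].
- The shortest proof known to us follows a ray from an interior point to the first hyperplane it meets. This argument underlies Clarkson's algorithm [7]; see [8, proof of Theorem 2]. If several hyperplanes are met at once, some may be nonbounding. One must therefore show that a perturbation of the starting point removes all ties. For an open cone, a target point lying on the boundary also needs attention.

We keep the ray, but move a ball along it in place of a point. Ties then do no harm, because distinct hyperplanes touch a ball at distinct points. The ingredients are old: the ratio test below is that of ray shooting, it is folklore that a hyperplane nearest to an interior point defines a facet, and inscribed balls underlie Mattheiss' method for detecting irrelevant constraints [9]. Our contribution is to combine them into a complete proof of a few lines. We are not aware of an earlier proof in this form.

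The rest of this section fixes the notation. Section II contains the proof and an example. Accuracy for binary inputs is treated in Section III, and Section IV concludes the paper.

### DTCNN Equations

A cell $c$ with $N\ge1$ inputs computes

$$y_c(k+1)=\operatorname{SGN}\big(\mathbf p^T\mathbf e_c(k)\big),$$

where $\operatorname{SGN}(x)$ is $1$ for $x\ge0$ and $-1$ otherwise. The parameter vector $\mathbf p\in\mathbb R^{N+1}$ holds the bias and the template coefficients. Components are indexed from $0$ to $N$, and every cell input vector $\mathbf e_c(k)$ has zeroth component $1$.

Let $\mathcal E_0$ be the nonempty set of cell input vectors. As in [3, Section II], we assume that $\mathcal E_0$ is finite. Components $1,\dots,N$ may be real numbers. The case $\mathcal E_0=\{1\}\times\{-1,1\}^N$ is called *binary Mode I*.

## II. GEOMETRIC INTERPRETATION

### Input Space and Parameter Space

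The following two notions are taken from [3].

*Definition 1: [Convex cone]* Let $\mathbf e^T\mathbf p\ne0$ for all $\mathbf e\in\mathcal E_0$. The positive cell input set and the convex cone of $\mathbf p$ are

$$\mathcal E_0^{\mathbf p}=\{\operatorname{SGN}(\mathbf e^T\mathbf p)\,\mathbf e:\mathbf e\in\mathcal E_0\},\qquad 
\mathcal C_{\mathbf p}=\{\mathbf q:\mathbf e^T\mathbf q>0\ \ \forall\,\mathbf e\in\mathcal E_0^{\mathbf p}\}.$$

*Definition 2: [Bounding hyperplane]* A vector $\mathbf e\in\mathcal E_0^{\mathbf p}$ and its hyperplane are called bounding if some $\mathbf w\in\mathbb R^{N+1}$ satisfies

$$\mathbf e^T\mathbf w<0\qquad\text{and}\qquad \mathbf f^T\mathbf w>0\quad\forall\,\mathbf f\in\mathcal E_0^{\mathbf p}\setminus\{\mathbf e\}.$$

The set of bounding vectors is denoted by $\mathcal E_1^{\mathbf p}$.

Allowing $\mathbf e^T\mathbf w=0$ could only enlarge $\mathcal E_1^{\mathbf p}$, so the theorem below covers that convention as well.

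### Properties of the Parameter Space Description

*Theorem 1: [Sufficiency of bounding hyperplanes]* Let $\mathcal E_0$ be finite, and let $\mathbf p$ be as in Definition 1. If $\mathbf q\in\mathbb R^{N+1}$ satisfies $\mathbf e^T\mathbf q>0$ for all $\mathbf e\in\mathcal E_1^{\mathbf p}$, then $\mathbf e^T\mathbf q>0$ for all $\mathbf e\in\mathcal E_0^{\mathbf p}$.

*Proof:* Scale the vectors of $\mathcal E_0^{\mathbf p}$ to Euclidean length $1$. This changes no signs, and the vectors remain distinct because their zeroth components were $\pm1$. Distinct unit vectors have scalar product less than $1$, so we can fix $\gamma\in(0,1)$ with $\mathbf f^T\mathbf e<\gamma$ for all distinct $\mathbf e,\mathbf f\in\mathcal E_0^{\mathbf p}$. Multiply $\mathbf q$ by a positive constant so that $\mathbf f^T\mathbf q\ge\gamma$ for every bounding $\mathbf f$.

Let $\mathbf e$ be any vector attaining

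$$t=\max_{\mathbf f\in\mathcal E_0^{\mathbf p}}\frac{\gamma-\mathbf f^T\mathbf q}{\mathbf f^T\mathbf p}.\tag{1}$$

The denominators are positive, hence

$$\mathbf f^T(\mathbf q+t\mathbf p)\ge\gamma\quad\forall\,\mathbf f\in\mathcal E_0^{\mathbf p},\qquad\text{with equality for }\mathbf f=\mathbf e.\tag{2}$$

Therefore $\mathbf w=\mathbf q+t\mathbf p-\mathbf e$ satisfies

$$\mathbf e^T\mathbf w=\gamma-1<0,\qquad \mathbf f^T\mathbf w\ge\gamma-\mathbf f^T\mathbf e>0\quad(\mathbf f\ne\mathbf e).$$

Thus $\mathbf e$ is bounding, so $\mathbf e^T\mathbf q\ge\gamma$, and $t\le0$ by (1). Now (2) gives $\mathbf f^T\mathbf q\ge\gamma>0$ for all $\mathbf f\in\mathcal E_0^{\mathbf p}$. ∎

*Remark 1:* A ball of radius $\gamma$ centered at $\mathbf q+\tau\mathbf p$ lies inside the cone when $\tau$ is large. As $\tau$ decreases, the ball first touches a hyperplane at $\tau=t$. A unit step from its center through a point of contact crosses that hyperplane and no other. This step ends at $\mathbf w$.

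*Remark 2:* For binary inputs, the vectors need not be normalized. Here $\mathbf e^T\mathbf e=N+1$ and $\mathbf f^T\mathbf e\le N-1$ for $\mathbf f\ne\mathbf e$. The same proof works with $\gamma=N$ and gives $\mathbf e^T\mathbf w=-1$ and $\mathbf f^T\mathbf w\ge1$.

An example shows how the ball deals with a tie. Take binary Mode I with $N=3$, $\mathbf p=(2,1,1,1)^T$, and $\mathbf q=(1,0,0,1)^T$. At $\tau=0$, the point $\mathbf q+\tau\mathbf p$ meets four hyperplanes at once. They belong to

$$\mathbf e_1=(-1,1,1,1)^T,\quad \mathbf e_2=(1,1,-1,-1)^T,\quad \mathbf e_3=(1,-1,1,-1)^T,$$

and to $(1,1,1,-1)^T=\mathbf e_1+\mathbf e_2+\mathbf e_3$. The last vector is not bounding, so the unperturbed ray can select a wrong hyperplane.

With $\gamma=3$ as in Remark 2, the quotient in (1) equals $3$ for $\mathbf e_1,\mathbf e_2,\mathbf e_3$ and is at most $1$ for the other five vectors. Any of the three maximizers can be used. For $\mathbf e_1$ we obtain $\mathbf w=(8,2,2,3)^T$, whose scalar product is $-1$ with $\mathbf e_1$ and at least $5$ with every other vector of $\mathcal E_0^{\mathbf p}$.

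## III. ACCURACY REQUIREMENTS

The proof of Theorem 1 does not depend on this section. From here on, the inputs are binary and the cell input vectors are not normalized.

### Computation of $x_{\min}$

For $\mathbf q\in\mathcal C_{\mathbf p}$, the minimum absolute cell state is $x_{\min}(\mathbf q)=\min\{\mathbf e^T\mathbf q:\mathbf e\in\mathcal E_0^{\mathbf p}\}$.

*Corollary 1: [Minimum cell state]* For binary inputs and $\mathbf q\in\mathcal C_{\mathbf p}$,

$$x_{\min}(\mathbf q)=\min\{\mathbf e^T\mathbf q:\mathbf e\in\mathcal E_1^{\mathbf p}\}.$$

*Proof:* The proof of Theorem 1 produces a bounding vector, so the right-hand side is defined. Scale $\mathbf q$ to make it equal to $N$. The last line of that proof, with $\gamma=N$ as in Remark 2, gives $x_{\min}(\mathbf q)\ge N$. The reverse inequality follows from $\mathcal E_1^{\mathbf p}\subseteq\mathcal E_0^{\mathbf p}$. ∎

*Remark 3:* Computing $x_{\min}$ in binary Mode I is nevertheless NP-hard [3, Theorem 3]. This can be seen from the NP-complete Partition problem [10], which asks whether positive integers $s_1,\dots,s_N$ can be split into two parts of equal sum. For the parameter vector $(1,4s_1,\dots,4s_N)^T$, we have $x_{\min}=1$ if they can, and $x_{\min}\ge3$ otherwise.

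### Worst-Case Bound

The word lengths in [3] rest on Muroga's bound on the weight sum [11, Theorem 9.3.2.2], which is quoted there without proof. Its value is

$$M_N=2^{-N}(N+1)^{(N+3)/2}.$$

We follow the classical vertex and determinant argument (see [11]) with one change: a single bordered determinant replaces the separate estimates for the weights. The only outside result used is Hadamard's inequality, by which an $m\times m$ matrix with entries $\pm1$ has a determinant of absolute value at most $m^{m/2}$.

*Theorem 2: [Bound on the weight sum]* In binary Mode I, every convex cone $\mathcal C_{\mathbf p}$ contains a vector $\mathbf q$ with $x_{\min}(\mathbf q)=1$ and

$$\|\mathbf q\|_1\le W_N:=2^{-N}(N+2)^{(N+2)/2}-1.$$

*Proof:* A large multiple of $\mathbf p$ solves the system $\mathbf e^T\mathbf q\ge1$, $\mathbf e\in\mathcal E_0^{\mathbf p}$. Choose a solution $\mathbf q$ with as many equalities as possible.

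Suppose that some $\mathbf d\neq\mathbf 0$ is orthogonal to all vectors giving equality. Since $\mathcal E_0^{\mathbf p}$ spans $\mathbb R^{N+1}$, moving $\mathbf q$ along one of $\pm\mathbf d$ would lead to a solution with an additional equality. Hence the vectors giving equality span $\mathbb R^{N+1}$, and $N+1$ of them form the rows of a nonsingular matrix $\mathbf A$ with $\mathbf A\mathbf q=\mathbf 1$, the all-ones vector.

Let $\mathbf s\in\{-1,1\}^{N+1}$ satisfy $\mathbf s^T\mathbf q=\|\mathbf q\|_1$. Then

$$\det\begin{pmatrix}\mathbf A&\mathbf 1\\-\mathbf s^T&1\end{pmatrix}=(1+\|\mathbf q\|_1)\det\mathbf A,\tag{3}$$

as is seen by subtracting from the last column the other columns weighted by $q_0,\dots,q_N$. By Hadamard's inequality, the left-hand side has absolute value at most $(N+2)^{(N+2)/2}$. Subtracting the first row of $\mathbf A$ from the others leaves $N$ rows of even integers, so $|\det\mathbf A|\ge2^N$. The bound now follows from (3). ∎

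If this $\mathbf q$ is realized with errors $|\Delta q_\nu|\le\alpha|q_\nu|$, where $\alpha<1/W_N$, then

$$\mathbf e^T(\mathbf q+\Delta\mathbf q)\ge1-\alpha\|\mathbf q\|_1>0\qquad\forall\,\mathbf e\in\mathcal E_0^{\mathbf p},$$

and the cell performs the same mapping.

We have $W_N<M_N$ for all $N\ge1$. For $N=1$ and $N=2$ this is checked directly. For $n=N+1\ge4$,

$$\Big(\frac{W_N+1}{M_N}\Big)^2=\frac{(1+1/n)^{n+1}}{n}\le\frac4n\le1.$$

Counting $\alpha=2^{-b}$ as an accuracy of $b$ bits, we obtain the following sufficient word lengths.

| $N$ | Bits according to [3] | Bits according to Theorem 2 |
|---|---|---|
| 6 | 7 | 6 |
| 18 | 27 | 26 |
| 50 | 101 | 99 |

## IV. CONCLUSIONS

The sufficiency of the bounding hyperplanes has been proved for every finite cell input set, binary or real-valued. Apart from elementary operations on inequalities, the proof uses only the fact that distinct unit vectors have scalar product less than $1$. Every maximizer in (1) is bounding, so the duality, facet, and tie-breaking steps of the earlier proofs are not needed.

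For binary inputs, the same argument shows that the bounding hyperplanes determine the minimum absolute cell state. In binary Mode I, a bordered determinant slightly reduces the sufficient word length given in [3], whose order remains $O(N\log N)$.
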